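# Binary Sequences with Prescribed Run Structure and a Wide Zero Autocorrelation Zone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai's autocorrelation-run formula imposes linear identities on the numbers of run strings in a binary sequence with a zero autocorrelation zone. We study how much more a wide zone imposes. Fix $k$, and let $\Omega_k$ be the convex set formed by the densities of the run strings of total length at most $k$ in uncorrelated stationary binary processes. Fix a compact subset of its relative interior. For every large $N$ divisible by 4, every integer vector of counts whose densities lie in this subset is attained exactly by a balanced sequence of period $N$ with zone at least $cN/\sigma(N)$. Here $\sigma(N)$ is the binary digit sum of $N$, and $c>0$ depends on $k$ and the subset. The statement fails on the boundary: for some $k$, there is a point of $\Omega_k$ that admits arbitrarily wide zones, but none wider than $64\log_2N$. We also show that a zone of width 4 forces between $N/16$ and $3N/16$ runs of length 2, and that both bounds are attained with zones of linear width.

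# 1 Introduction

Let $s=(s_0,\ldots,s_{N-1})$ be a binary sequence of period $N$, written with the symbols $\pm1$. It is *balanced* if $\sum_is_i=0$. Its *autocorrelation function* is

$$C_s(t)=\sum_{i=0}^{N-1}s_is_{i+t},$$

and its *zero autocorrelation zone* $Z(s)$ is the largest $D$ with $C_s(1)=\cdots=C_s(D)=0$. A *run* is a maximal string of equal symbols. We write $R_j$ for a run of length $j$, and $\gamma$ for the number of runs in a period. Golomb's run postulate [2] asks that half of the runs have length 1, a quarter have length 2, and so on.

Cai [1] expressed $C_s$ through the numbers of strings of consecutive runs. Willms [3] simplified the proof and treated the aperiodic case, and Orozco López [4] applied the formula to sequences with two-level autocorrelation. For a sequence with a zero zone, the formula gives $\gamma=N/2$, shows that half of the runs have length 1, and yields one more linear identity for each further shift [1, Theorem 5.1]. Cai deduced that the first row of a circulant Hadamard matrix of order greater than 4 has at least one run of length 2 [1, Example 5.7]. A proof that no such matrix exists has since been announced [14]; we do not use it.

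Sequences with wide zones do exist. Almost perfect sequences [5] have zone $N/2-1$, and concatenations of Golay sequences give zone $N/4$ [6, 7]. Sequences with a zero zone are also studied as first rows of circulant partial Hadamard matrices [8, 9]. To our knowledge, none of the earlier constructions allows the run structure to be prescribed.

In this paper we ask how far Cai's conditions can be strengthened. There are three results.

1. For run strings of bounded length and large $N$, the only further restriction is that the densities lie, in the limit, in a convex set $\Omega_k$. At a fixed distance from its boundary, every integer solution of Cai's identities is attained exactly. The zone is linear in $N$ when $N$ is a power of 2, and has order at least $N/\log N$ whenever $4\mid N$ (Theorems 3.1 and 3.2).
2. On the boundary, finitely many run densities can force the period to be exponential in the zone (Theorem 3.3).
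3. If $Z(s)\ge4$, there are between $\gamma/8$ and $3\gamma/8$ runs of length 2. Both bounds are sharp, and runs of any given length $k\ge3$ can be absent, even when the zone is linear (Theorem 5.1).

The main tool is a switch that changes two run counts by a chosen integer and preserves the zone. It combines two classical facts: standard Golay pairs remain complementary after multiplication by a Walsh function [10, 11], and Walsh functions have every possible number of sign changes [12]. The cancellation of cross terms by signed concatenation follows [6, 7]. Our constants are far smaller than the ratio $1/4$ above.

Section 2 fixes the notation and proves the inequalities. Section 3 contains the main theorems. Extremal examples are given in Section 4 and consequences in Section 5.

# 2 Preliminaries

## 2.1 Run Strings

Let $\mathcal P(t)$ be the set of compositions of $t$, and let $|A|$ be the number of parts of a composition $A$. For $A=(a_1,\ldots,a_l)$, let $\mathcal N_s(R^A)$ be the number of strings $R_{a_1}\cdots R_{a_l}$ of consecutive runs in a period of $s$. The formula of [1] is equivalent to $C_s(1)=N-2\gamma$ and

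$$C_s(t+1)-2C_s(t)+C_s(t-1)=-4\sum_{A\in\mathcal P(t)}(-1)^{|A|}\mathcal N_s(R^A),\qquad t\ge1. \tag{2.1}$$

Indeed, both sides of (2.1) equal $-\sum_i(s_i-s_{i-1})(s_{i+t}-s_{i+t-1})$; see [3].

Fix $k\ge1$ and put $\mathcal A_k=\mathcal P(1)\cup\cdots\cup\mathcal P(k)$, a set of $2^k-1$ compositions. The *run vector* of $s$ is $r(s)=(\mathcal N_s(R^A))_{A\in\mathcal A_k}$. If $Z(s)\ge k+1$, then $n=r(s)$ satisfies the *run identities*

$$n_{(1)}=N/4,\qquad \sum_{A\in\mathcal P(t)}(-1)^{|A|}n_A=0\quad(2\le t\le k). \tag{2.2}$$

Throughout, $\|\cdot\|$ is the $\ell^1$ norm, $e_A$ is a unit vector, and the constants in $O(\cdot)$ are absolute.

A *word* is a finite, possibly empty, string of symbols $\pm1$. Its *change pattern* has a 1 between unequal neighbouring symbols and a 0 between equal ones. An occurrence of $R^A$ with $A\in\mathcal P(t)$ is an occurrence of a change pattern $1z1$. This gives a bijection between $\mathcal P(t)$ and the strings $z\in\{0,1\}^{t-1}$. Two compositions are *neighbours* if their strings $z$ have the same length and differ in exactly one place.

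For a word $E$, the vector $r(E)$ counts the occurrences whose whole pattern $1z1$ lies in $E$. For a list of words we add these vectors. We have $r(-E)=r(E)$, and $\|r(E)\|$ is at most $k$ times the length of $E$. Cutting a word at one place destroys at most $2k^2$ occurrences.

**Proposition 2.1** *Let $d$ be the difference of two integer solutions of (2.2). Then $d=\sum\nu_{A,A'}(e_A+e_{A'})$, where the sum is over fewer than $2^k$ pairs of neighbours, the $\nu_{A,A'}$ are integers, and $\sum|\nu_{A,A'}|\le k\|d\|$.*

**Proof** Join each composition with at least two parts to the neighbour obtained by merging its first two parts. The resulting path from $A\in\mathcal P(t)$ to $(t)$ writes $e_A+(-1)^{|A|}e_{(t)}$ as a signed sum of $|A|-1$ vectors of the required form. Multiply by $d_A$ and sum over $A$. The added multiples of $e_{(t)}$ cancel by (2.2). □

A *process* $\mu$ is a stationary random sequence $(x_i)_{i\in\mathbb Z}$ of symbols $\pm1$. Put $c_\mu(t)=\mathbb E\,x_0x_t$, and let $r(\mu)_A$ be the probability that $R^A$ starts at a given position. The process is *white* if $c_\mu(t)=0$ for all $t\ge1$. Define

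$$\Omega_k=\{r(\mu):\mu\text{ is white}\}.$$

This set is compact and convex. Taking expectations in the computation behind (2.1) shows that it lies in the affine space $\mathcal H_k$ defined by (2.2) with $N=1$. Fair coin tossing gives the point $u\in\Omega_k$ with $u_A=2^{-t-1}$ for $A\in\mathcal P(t)$.

## 2.2 Complementary Lists

For a finite real string $E$, put $c_E(t)=\sum_iE_iE_{i+t}$, where entries outside $E$ are 0. A list of words, possibly of different lengths, is *complementary* if $\sum_Ec_E(t)=0$ for all $t\ge1$. A *Golay pair* is a complementary list of two words of equal length.

We write $E|F$ for concatenation, $EF$ for the entrywise product, and $P\otimes w$ for $P_0w|P_1w|\cdots$. If $(P,Q)$ is a Golay pair of length $m$, then $|P(z)|^2+|Q(z)|^2=2m$ on the unit circle. Hence

$$c_{P\otimes w}+c_{Q\otimes w}=2m\,c_w \tag{2.3}$$

for every real string $w$. The next proposition contains the two classical facts quoted in the introduction.

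**Proposition 2.2** *Let $m$ be a power of 2. There is a Golay pair $(P,Q)$ of length $m$ with the following property. For every $0\le\nu<m$, there is a word $W$ with exactly $\nu$ sign changes such that $(PW,QW)$ is a Golay pair.*

**Proof** Start with $P=Q=(+)$, and pass from $(P,Q)$ to $(P|Q,\;P|{-Q})$. This step takes Golay pairs to Golay pairs. If $W$ works for $(P,Q)$ and $\nu$, then $W|W$ and $W|{-W}$ both work for the new pair. They have $2\nu$ and $2\nu+1$ sign changes, in some order. □

## 2.3 Observations

Put $\pi_i=s_is_{i+1}s_{i+2}s_{i+3}$ and $T(s)=\sum_{i=0}^{N-1}\pi_i$.

**Proposition 2.3** *If $Z(s)\ge3$, then $\mathcal N_s(R_2)=(N+T(s))/8$ and*

$$\left|\mathcal N_s(R_2)-\frac N8\right|\le\frac{N+C_s(4)}{16}.$$

*If $\mathcal N_s(R_2)$ attains this upper bound, then $\mathcal N_s(R_3)=0$.*

**Proof** We have

$$\begin{aligned}8\mathcal N_s(R_2)&=\sum_i(1-s_is_{i+1})(1+s_{i+1}s_{i+2})(1-s_{i+2}s_{i+3})\\&=N-C_s(1)-2C_s(2)+C_s(3)+T(s).\end{aligned}$$

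Also $|\pi_i+\pi_{i+1}|=1+\pi_i\pi_{i+1}=1+s_is_{i+4}$. Summing over $i$ gives $2|T(s)|\le N+C_s(4)$. Equality in the upper bound excludes $\pi_i=\pi_{i+1}=-1$, and a run of length 3 produces such a pair. □

**Proposition 2.4** *If $Z(s)\ge k-1$, then $\mathcal N_s(R_k)\le 3N/(k^2+2)$.*

**Proof** The sums $S_i=s_i+\cdots+s_{i+k-1}$ satisfy $\sum_iS_i^2=kN$. If a run of length $k$ starts at $i$, then $|S_{i+j}|\ge k-2|j|$ for $|j|<k/2$. Different runs give disjoint sets of indices, and $\sum_{|j|<k/2}(k-2|j|)^2=k(k^2+2)/3$. □

# 3 Main Result

Let $\sigma(N)$ be the number of ones in the binary expansion of $N$. We state three theorems and then prove them in order.

**Theorem 3.1** *There is an absolute constant $\kappa\ge1$ with the following property. Let $k\ge1$, $0<\varepsilon\le1$ and $\delta=(\varepsilon/2^k)^\kappa$. Let $\mu$ be a process with $c_\mu(t)=0$ for $1\le t\le1/\delta$. Let $N$ be a multiple of 4 with $\delta N/\sigma(N)\ge k+2$, and let $n$ be an integer solution of (2.2) with*

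$$\|n/N-(1-\varepsilon)r(\mu)-\varepsilon u\|\le\delta.$$

*Then there is a balanced sequence $s$ of period $N$ with*

$$r(s)=n\qquad\text{and}\qquad Z(s)\ge\delta N/\sigma(N).$$

**Theorem 3.2** *Fix $k\ge1$.*

1. *Along any family of sequences with $Z(s)\to\infty$, every limit point of $r(s)/N$ lies in $\Omega_k$.*
2. *The point $u$ lies in the interior of $\Omega_k$ relative to $\mathcal H_k$.*
3. *For every compact subset $\mathcal K$ of this interior there is $c>0$ such that, for all large $N$ divisible by 4, every integer vector in $N\mathcal K$ is the run vector of a balanced sequence of period $N$ with $Z(s)\ge cN/\sigma(N)$.*

**Theorem 3.3** *There are $k$ and $p\in\Omega_k$ such that every sequence of period $N$ with $r(s)=Np$ has $Z(s)\le64\log_2N$. For infinitely many powers $N$ of 2, such a sequence exists with $Z(s)\ge21\log_2N$.*

For the first theorem we need three lemmas. The first turns a complementary list into a periodic sequence.

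**Definition 3.4** *Let $(U,V)$ be a Golay pair of length $D$. The frame of a word $E$ is*

$$U|E|V\;\big|\;U|{-E}|{-V}\;\big|\;{-U}|{-E}|V\;\big|\;{-U}|E|{-V}.$$

*The copy of $E$ in the first triple is its leading copy. The assembly of a list is the periodic sequence whose period is the concatenation of the frames of its words. The cost of a word is its length plus $2D$, so the period is four times the total cost.*

**Lemma 3.5** *The assembly of a complementary list is balanced and has zone at least $D$. This remains true if the leading copies of a group of words of equal length are replaced by words of that length with the same entrywise sum and the same sum of the functions $c_E$. Such replacements may be made on several disjoint groups.*

**Proof** Let $1\le t\le D$. Two positions at distance $t$ cannot have a whole copy of $U$ or $V$ between them. So they lie in one triple, or in a copy of $V$ and the next copy of $U$.

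Within a frame, the signs of $U$, $E$ and $V$ are

$$(+,+,-,-),\qquad(+,-,-,+),\qquad(+,-,+,-).$$

These vectors are pairwise orthogonal, so the cross terms inside the triples cancel. The copies of $U$ that follow the four copies of $V$ have signs $(+,-,-,+)$, so those cross terms cancel too. Hence

$$C_s(t)=4\sum_E\big(c_U(t)+c_V(t)+c_E(t)\big)=0.$$

Each sign vector has sum 0, so $s$ is balanced.

The terms of $C_s(t)$ that involve a leading copy $E$ are $c_E(t)$ and a linear form in $E$. This form is the same for all words of a given length. So the stated replacements preserve $C_s(t)$ and the sum of the symbols. □

The second lemma is the switch.

**Lemma 3.6** *Let $(P,Q)$ be the pair of length $m$ from Proposition 2.2. Let $A,A'\in\mathcal A_k$ be neighbours, and let $\nu$ be an integer with $|\nu|<m$. There are distinct words $w_+,w_-$ of length $2k+1$ such that the four words $P\otimes w_\pm$, $Q\otimes w_\pm$ can be replaced by four words of the same length with the following effect.*

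1. *The entrywise sum and the sum of the functions $c_E$ are unchanged.*
2. *For any words $U,V$, the sum of the four vectors $r(U|E|V)$ changes by exactly $\nu(e_A+e_{A'})$.*

**Proof** Let $A,A'\in\mathcal P(t)$ have the patterns $1\alpha0\beta1$ and $1\alpha1\beta1$. Choose a word $w_+$ with change pattern

$$\beta\;b\;0^{2k-t}\;b'\;\alpha,$$

where $(b,b')=(1,0)$ if $\nu\ge0$ and $(b,b')=(1,1)$ if $\nu<0$. Obtain $w_-$ by negating the constant stretch of symbols between $b$ and $b'$. This complements $b$ and $b'$. It preserves the rest of the pattern, and also the first and last symbols. Write $w_\pm=f\pm f'$, where $f'$ is supported on the stretch.

Take $W$ from Proposition 2.2 with $|\nu|$ sign changes. For $X\in\{P,Q\}$ put

$$[X,W]=X\otimes f+(XW)\otimes f'.$$

The $g$th block of this word is $X_gw_+$ if $W_g=1$, and $X_gw_-$ if $W_g=-1$. The new words are $[P,\pm W]$ and $[Q,\pm W]$. The old words are given by the same expression with $W$ constant.

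The four words have sum $2(P+Q)\otimes f$. The cross terms between $f$ and $f'$ cancel between $W$ and $-W$. Both $(P,Q)$ and $(PW,QW)$ are Golay pairs, so by (2.3) the functions $c_E$ add up to $4m(c_f+c_{f'})$. Neither sum depends on $W$, which proves item 1.

For item 2, note that a counted pattern begins and ends with 1 and has at most $k+1$ letters. Since $2k-t\ge k$, it cannot meet any of the strings $0^{2k-t}$ displayed above. Cut the change pattern of $U|E|V$ at these strings.

The first piece depends only on $U$ and the first block. The four first blocks are $P_0w_\pm$ and $Q_0w_\pm$, whatever $W$ is. So the first pieces contribute a total independent of $W$, and so do the last pieces.

Every other piece has the form

$$b'\,\alpha*\beta\,b,$$

where $b'$ comes from a block $g$ and $b$ from block $g+1$. The letter $*$ takes one fixed value when $X_gX_{g+1}=1$ and the other value when $X_gX_{g+1}=-1$.

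Fix $X$ and $g$. In the two words $[X,\pm W]$, each of $b'$ and $b$ takes each value once. So the occurrences that do not contain both end letters of the piece contribute a total independent of $W$.

The whole piece is an occurrence exactly when $b'=b=1$. It is then $R^A$ or $R^{A'}$, according to $*$.

- If $\nu\ge0$, this happens in one of the two words when $W_g\ne W_{g+1}$, and in neither otherwise.
- If $\nu<0$, it happens in one of the two words when $W_g=W_{g+1}$, and in neither otherwise.

Thus each of the $2|\nu|$ pairs $(X,g)$ with $W_g\ne W_{g+1}$ adds one occurrence in the first case and removes one in the second. Summing over these pairs,

$$2\sum X_gX_{g+1}=c_P(1)+c_Q(1)-c_{PW}(1)-c_{QW}(1)=0.$$

Hence exactly $|\nu|$ of the pairs concern $A$ and exactly $|\nu|$ concern $A'$. □

The third lemma approximates a process by a complementary list.

**Lemma 3.7** *Let $L\ge2^{k+1}$ be a power of 2, and let $c_\mu(t)=0$ for $1\le t<L$. There is a complementary list $\mathcal B_0$ of at most $2L^7$ words of length $L$, with total length $\lambda>0$, such that*

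$$\|r(\mathcal B_0)-\lambda r(\mu)\|=O(k^2\lambda/L).$$

**Proof** Draw $L^6$ independent words of length $L$ from $\mu$. Consider the sums over this sample of $c_E(t)$ for $1\le t<L$, and of $r(E)_A$ for $A\in\mathcal A_k$. There are fewer than $2L$ sums, and each has standard deviation at most $L^4$. So for some sample, their absolute deviations from their means add up to at most $2L^5$. Here $\mathbb E\,c_E(t)=0$ and $\|\mathbb E\,r(E)-Lr(\mu)\|=O(k^2)$.

Take $L$ copies of this sample. They have total length $L^8$, and their run vector is within $O(k^2L^7)$ of $L^8r(\mu)$.

In a Sylvester-Hadamard matrix of order $L$, replace column $t$ by $\pm$ column 0. The rows then have $\sum_Ec_E(t)=\pm L$, and total 0 at every other positive shift. Adding at most $2L^5$ such lists makes the whole list complementary. They add at most $2L^6$ words, of total length at most $2L^7$. □

**Proof of Theorem 3.1:**

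Let $L$ be the least power of 2 with $L\ge C_0k^44^k/\varepsilon$, where $C_0$ is a large absolute constant. Since $2^k/\varepsilon\ge2$, there is an absolute $\kappa$ for which $\delta\le1/(2L^{10})$. Let $D$ be the largest power of 2 not exceeding $N/(\sigma(N)L^{10})$. Then

$$D\ge\delta N/\sigma(N)\ge k+2.$$

Put $m=LD$, so that $N/m\ge L^9$. Take the pair $(P,Q)$ of length $m$ from Proposition 2.2, and a Golay pair $(U,V)$ of length $D$. We use two lists, both complementary by (2.3).

- The list $\mathcal B$ consists of $P\otimes w$ and $Q\otimes w$ for all $w\in\mathcal B_0$. Its cost is at most $8L^9D\le8N/L$. Cutting its words into blocks of length $L$ shows that its run vector, divided by its total length, is within $O(k^2/L)$ of $r(\mu)$.
- The list $\mathcal C$ consists of $P\otimes w$ and $Q\otimes w$ for all words $w$ of length $2k+1$. Its cost is at most $16k4^km\le N/L$. Each window of at most $k+2$ symbols is uniformly distributed as $w$ varies. So its run vector, divided by its total length, is within $O(k^2/L)$ of $u$.

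*Step 1: a sequence of period $N$.* Put $N_1=N/4-N/L$. Take as many copies of $\mathcal B$ as fit in cost $(1-\varepsilon)N_1$, and as many copies of $\mathcal C$ as fit in cost $\varepsilon N_1$. Their total cost is a multiple of $2D$. It falls short of $N/4$ by an amount between $N/L$ and $10N/L$.

The residue of $N/4$ modulo $2D$ is a sum of at most $\sigma(N)$ distinct powers of 2. For each summand $2^i$ with $i\ge1$, add a Golay pair of length $2^{i-1}$. For the summand 1, if present, add the word $(+)$. These words cost at most $6\sigma(N)D\le N/L$. The remaining shortfall is a nonnegative multiple of $2D$, and we fill it with empty words.

The list is complementary and has cost $N/4$. By Lemma 3.5, its assembly $s'$ has period $N$, is balanced, and has $Z(s')\ge D$.

*Step 2: the error.* In $s'$, the copies of the words of $\mathcal B$ occupy $(1-\varepsilon)N+O(N/L)$ positions, and those of $\mathcal C$ occupy $\varepsilon N+O(N/L)$ positions. There are at most $N/m\le N/L$ such copies, and $O(N/L)$ other positions. Hence

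$$\|r(s')-(1-\varepsilon)Nr(\mu)-\varepsilon Nu\|=O(k^2N/L).$$

So $d=n-r(s')$ has norm $O(k^2N/L)$. Since $D\ge k+1$, both $n$ and $r(s')$ satisfy (2.2).

*Step 3: the exact correction.* By Proposition 2.1, $d$ is a sum of at most

$$\frac{k\|d\|}{m-1}+2^k=O\!\left(\frac{k^3N}{Lm}\right)$$

vectors $\nu(e_A+e_{A'})$, with $A,A'$ neighbours and $|\nu|<m$. The number of copies of $\mathcal C$ is at least

$$\frac{\varepsilon N_1}{16k4^km}-1\ge\frac{\varepsilon N}{256k4^km}.$$

When $C_0$ is large, we can therefore give each of these vectors its own copy of $\mathcal C$. In that copy, apply Lemma 3.6 to the leading copies of the four words concerned.

Since $D\ge k+2$, an occurrence that meets a leading copy $E$ lies inside $U|E|V$. So the changes add up, and the resulting sequence $s$ has $r(s)=r(s')+d=n$. By Lemma 3.5, it is balanced and has $Z(s)\ge D$. □

**Remark 3.8** *Let $4\mid N$ and $p\in\mathcal H_k$. Round $Np_A$ to a nearest integer for every $A$ not of the form $(1,\ldots,1)$, and solve (2.2) for the remaining coordinates. This gives an integer solution $n$ with $\|n-Np\|\le2^k$.*

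**Proof of Theorem 3.2:**

A uniformly random shift of $s$ is a process with correlations $C_s(t)/N$ and run vector $r(s)/N$. When $Z(s)\to\infty$, every weak limit of such processes is white. Item 1 follows by compactness.

Take $\varepsilon=1$ in Theorem 3.1, and let $p\in\mathcal H_k$ satisfy $\|p-u\|\le\delta/2$. By Remark 3.8 and Theorem 3.1, $p$ is a limit of vectors $r(s)/N$ with $N=2^j$ and $Z(s)\ge\delta N$. Item 1 gives $p\in\Omega_k$, which proves item 2.

For item 3, compactness gives $0<\varepsilon<1$ with $(p-\varepsilon u)/(1-\varepsilon)\in\Omega_k$ for all $p\in\mathcal K$. Apply Theorem 3.1, noting that $N/\sigma(N)\to\infty$. □

For the third theorem we encode several sequences in one, so that their correlations can be recovered. For sequences $a,b$ of a common period, put $C_{a,b}(h)=\sum_ga(g)b(g+h)$. Let $\Phi(a,b)$ be the sequence whose $g$th block of eight symbols is

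$$a(g)\,(+,+,+,-)\;\big|\;b(g)\,(+,+,-,+).$$

Let $x=\Phi(a,b)$ and $x'=\Phi(a',b')$. Write $\Delta(h)=C_{a,a'}(h)-C_{b,b'}(h)$, $F(h)=C_{a,b'}(h)$ and $G(h)=C_{b,a'}(h+1)$. Direct expansion gives

$$\begin{aligned}
C_{x,x'}(8h)&=4C_{a,a'}(h)+4C_{b,b'}(h),\\
C_{x,x'}(8h+1)&=\Delta(h)-F(h)+G(h),\\
C_{x,x'}(8h+3)&=-\Delta(h)+3F(h)+G(h),\\
C_{x,x'}(8h+5)&=-\Delta(h+1)+F(h)+3G(h),\\
C_{x,x'}(8h+7)&=\Delta(h+1)+F(h)-G(h),
\end{aligned}\tag{3.1}$$

and $C_{x,x'}$ vanishes at $8h+2$, $8h+4$ and $8h+6$.

**Lemma 3.9** *The following items hold for binary sequences $a,b,a',b'$.*

1. *If $Z(\Phi(a,b))\ge8H$, then $Z(a),Z(b)\ge H$, and $C_{a,b}(h)=0$ for $|h|<H$.*
2. $8C_{a-b,\,a'}(h)=C_{x,x'}(8h)+2C_{x,x'}(8h-1)-2C_{x,x'}(8h-3)$.

**Proof** For item 1 take $x'=x$, so that $\Delta(0)=0$. Suppose $0\le h<H$ and $\Delta(h)=0$. The second and third lines of (3.1) give $F(h)=G(h)=0$, and the last line then gives $\Delta(h+1)=0$. Induction and the first line finish the proof. Item 2 is a linear combination of the first line at $h$ and the last two lines at $h-1$. □

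**Proof of Theorem 3.3:**

Consider two-sided binary sequences $a_1,a_2,a_3,a_4$ such that $v=a_1a_2a_3$ satisfies

$$a_1(g)-a_2(g)+a_3(g)=2v(g+1)-v(g)\qquad\text{for all }g. \tag{3.2}$$

These are the walks in a directed multigraph with vertices $v=\pm1$, whose edges are the 16 quadruples of signs. Each vertex has six loops and two edges to the other vertex. Let $\mathcal X$ be the set of all shifts of the sequences

$$\Phi\big(\Phi(a_1,a_2),\Phi(a_3,a_4)\big). \tag{3.3}$$

Each edge of the walk produces 64 symbols, and $\mathcal X=-\mathcal X$.

*The point $p$.* Take the stationary random walk that chooses each outgoing edge with equal probability. Given the past, the four signs $a_i(g)$ are unbiased and pairwise independent. So the $a_i$ are white and mutually uncorrelated at all shifts. Apply (3.1) twice, in expectation. It shows that (3.3), shifted uniformly at random modulo 64, is a white process $\mu$. We put $p=r(\mu)$, with $k$ chosen as follows.

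The change pattern of $\Phi(a,b)$ repeats $001{*}011{*}$, where the stars are arbitrary. So its runs have length at most 4. Each of the seven nontrivial cyclic shifts of this pattern puts a 0 against a 1 of the unshifted pattern. Hence any nine consecutive symbols determine the block boundaries.

It follows that membership in the set of shifts of images of $\Phi$ can be tested on windows of bounded length, and that $a$ and $b$ can be read off from such windows. Apply this at both levels of (3.3). The alignment of the two inner sequences and condition (3.2) are also local. So there is $k_0$ such that a sequence belongs to $\mathcal X$ whenever each of its windows of length $k_0$ occurs in a member of $\mathcal X$. Put $k=k_0+6$.

*The upper bound.* Suppose that $r(s)=Np$. Then $\sum_{j\le4}j\mathcal N_s(R_j)=N$, so all runs of $s$ have length at most 4. Every window of length $k_0$ thus lies in a run string $R^A$ with $A\in\mathcal A_k$. This string has $p_A>0$, so it occurs in $\mathcal X$, with either sign. Therefore $s\in\mathcal X$. Since the block boundaries are determined, $N=64q$ and the $a_i$ have period $q$.

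Let $H=\lfloor Z(s)/64\rfloor$. We may assume $H\ge1$. Applying Lemma 3.9(1) at both levels shows that every $a_i$ has zone at least $H$, and that $C_{a_1,a_2}(h)=0$ for $|h|<H$. It also shows that the two inner sequences of (3.3) have zero cross-correlation at all shifts of absolute value less than $8H$. By Lemma 3.9(2), $C_{a_1-a_2,\,a_3}(h)=0$ for $|h|<H$.

Taking the autocorrelation of both sides of (3.2), we obtain

$$5C_v(h)-2C_v(h-1)-2C_v(h+1)=\begin{cases}3q,&h=0,\\0,&1\le h<H.\end{cases}$$

Since $C_v(0)=q$ and $C_v(-1)=C_v(1)$, induction gives $C_v(h)=q/2^h$ for $0\le h\le H$. These numbers are integers. So $N\ge2^{H+6}$, which gives $Z(s)\le64\log_2N$.

*Existence.* Form the directed graph whose vertices are the walks of length $H-1$ and whose edges are the walks of length $H$. It is strongly connected, and all its in-degrees and out-degrees are 8. An Euler circuit gives a closed walk of length $2\cdot8^H$ that contains every walk of length $H$ exactly once.

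The corresponding sequence (3.3) has period $N=2^{3H+7}$. Its windows of length $64(H-1)+1$ are distributed exactly as under $\mu$. For large $H$, it therefore has $r(s)=Np$ and $Z(s)\ge64(H-1)\ge21\log_2N$. □

# 4 Examples

Extreme values of a run count lie on the boundary of $\Omega_k$, where Theorem 3.1 does not apply. We reach some of them directly.

**Proposition 4.1** *Let $w_1,\ldots,w_q$ be a complementary list of total length $\lambda$, and let $m\ge3q$ be a power of 2. There is a sequence $s$ of period $N=4m\lambda$, made of segments $\pm w_1|\cdots|{\pm w_q}$, with*

$$Z(s)\ge\frac N{4q}-2\lambda.$$

*If all the words have length at least 2, then $T(s)$ is the sum of $\pi_i$ over those windows of four symbols that meet every placed word in an even number of positions.*

**Proof** Let $(P,Q)$ be a Golay pair of length $m$. The periodic sequence $a=P|Q|P|{-Q}$ has $Z(a)\ge m$, since its cross terms cancel in pairs (see [7]). Put $J=\lfloor m/q\rfloor$, and give $w_i$ the sign $a(g+iJ)$ in segment $g$.

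Two positions at distance at most $(J-1)\lambda$ lie in words $w_i,w_j$ of segments $g,g+h$, with $0\le h<J$. Summing their product over $g$ gives the factor $C_a(h+(j-i)J)$. This vanishes unless $h=0$ and $i=j$. The remaining terms cancel because the list is complementary. So $Z(s)\ge(J-1)\lambda$.

If all words have length at least 2, a window of four symbols meets either none or two of them in an odd number of positions. In the second case its sum over $g$ vanishes in the same way. □

**Example 4.2** *There are arbitrarily long sequences with $Z(s)\ge N/8-8$, with $\mathcal N_s(R_2)=N/16$, and with no run longer than 4.*

**Proof** Use the list $(++),(+-)$. Every segment has a sign change inside its second word, so no run is longer than 4. Two windows per segment contribute to $T(s)$, each with product $-1$. So $T(s)=-N/2$, and Proposition 2.3 applies. □

**Example 4.3** *There are arbitrarily long sequences with $Z(s)\ge N/48-112$, with $\mathcal N_s(R_2)=3N/16$, and with no run of length 3.*

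**Proof** Let

$$X=(+,+,-,-,+),\qquad Y=(+,+,-,-,-,-),\qquad I=(+,+,+,+),$$

and let a tilde denote the negation of every second symbol. Use the list

$$X,\ \tilde Y,\ \tilde I,\ \tilde I,\ \tilde I,\ \tilde X,\ Y,\ I,\ I,\ I,\ X,\ \tilde X,$$

of total length 56. The odd shifts cancel between each word and its tilde. The pairs $(c(2),c(4))$ of $X,Y,I$ are $(-3,1)$, $(0,-2)$, $(2,0)$, and they occur 4, 2 and 6 times. So the list is complementary.

The windows inside $X,Y,I$ contribute $2,1,1$ to $T(s)$, and the same holds with tildes. At each of the 12 junctions, the window with two symbols on each side has product $+1$. Each segment thus contributes $8+2+6+12=28$. So $T(s)=N/2$, and Proposition 2.3 gives both claims. □

**Example 4.4** *There are arbitrarily long sequences with $Z(s)\ge N/16-24$ and no run of length 4.*

**Proof** Use the list $(+,-,-),(+,+,+),(+,+,-),(+,-,+)$. Whatever the signs are, all run lengths lie in $\{1,2,3,5,7\}$. □

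**Example 4.5** *Let $k\ge3$, and let $h$ be the least power of 2 with $h\ge k+2$. There are arbitrarily long sequences with $Z(s)\ge N/(4h)-2h(k+2)$ and $\mathcal N_s(R_k)\ge N/(h(k+2))$.*

**Proof** Keep $k+2$ columns of the Sylvester-Hadamard matrix of order $h$, and negate the first and last of them. The rows form a complementary list, and the first row contains a run of length $k$ with both flanking symbols. □

The lower bound of Proposition 2.3 remains sharp when the autocorrelation is small at every shift. The following sequences belong to the family of Tang and Ding [13]; we only compute their runs.

**Example 4.6** *Let $a$ have period $q\equiv3\pmod4$ and all out-of-phase autocorrelations equal to $-1$. Put $b(g)=a(g+(q+1)/2)$, and let $s$ have the segments $(a(g),a(g),b(g),-b(g))$, so that $N=4q$. Then all out-of-phase autocorrelations of $s$ are $0$ or $-4$, no run is longer than 4, and $\mathcal N_s(R_2)=(N+4)/16$.*

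**Proof** We have $C_s(4h)=4C_a(h)$, $C_s(4h+2)=0$ and $C_s(4h+1)=C_{a,b}(h)-C_{b,a}(h+1)=0$. The shifts $4h+3$ follow by symmetry. The runs are bounded as in Example 4.2. Finally, $T(s)=-2q-C_a(1)-C_b(1)=-2q+2$. □

# 5 Applications

## 5.1 Runs of a Given Length

A zone of width 2 forces the first clause of Golomb's run postulate [1]. The next theorem describes what a zone forces for the other clauses.

**Theorem 5.1** *The following items hold.*

1. *If $Z(s)\ge4$, then $N/16\le\mathcal N_s(R_2)\le3N/16$. If $k\ge3$ and $Z(s)\ge k-1$, then $\mathcal N_s(R_k)\le3N/(k^2+2)$.*
2. *Each of the equalities $\mathcal N_s(R_2)=N/16$, $\mathcal N_s(R_2)=3N/16$ and, for any given $k\ge3$, $\mathcal N_s(R_k)=0$ holds for arbitrarily long sequences with $Z(s)\ge N/49$.*
3. *Fix $k\ge2$ and $\eta>0$. Let $I_2=[\frac1{16}+\eta,\frac3{16}-\eta]$, and $I_k=[\eta,\frac1{2(k+2)^2}]$ for $k\ge3$. There is $c>0$ such that, for all large $N$ divisible by 4 and every integer $\nu\in NI_k$, some balanced sequence of period $N$ has $\mathcal N_s(R_k)=\nu$ and $Z(s)\ge cN/\sigma(N)$.*

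**Proof** Item 1 follows from Propositions 2.3 and 2.4, and item 2 from Examples 4.2–4.4.

For item 3, project $\Omega_k$ onto the coordinate $(k)$. By Examples 4.2–4.5 and Theorem 3.2(1), the image is an interval that contains $I_k$ in its interior. So there is $\varepsilon>0$ such that every point of $I_k$ is this coordinate of some $p\in(1-\varepsilon)\Omega_k+\varepsilon u$. Choose such a $p$ with $p_{(k)}=\nu/N$. Remark 3.8 gives an integer solution $n$ of (2.2) with $n_{(k)}=\nu$ and $\|n-Np\|\le2^k$. Theorem 3.1 applies when $N$ is large. □

Thus, as the zone grows, the largest possible proportion of runs of length $k$ has order $k^{-2}$, against $2^{-k}$ in the run postulate.

## 5.2 Circulant Partial Hadamard Matrices

A sequence with $Z(s)\ge D$ is the first row of a $(D+1)\times N$ circulant matrix with orthogonal rows [8]. For the numbers of rows considered below, the identities (2.2) imply every linear equation and every linear congruence satisfied by the run vectors.

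**Corollary 5.2** *Fix $k$, let $\delta=2^{-\kappa k}$, and let $N$ be a large multiple of 4. Suppose that an affine form with integer coefficients vanishes at $r(s)$ for every balanced $s$ of period $N$ with $Z(s)\ge\delta N/\sigma(N)$. Then it vanishes at every integer solution of (2.2). The same holds modulo any positive integer.*

**Proof** Take an integer solution $n$ within $2^k$ of $Nu$. By Theorem 3.1 with $\varepsilon=1$, the vectors $n$ and $n+e_A+e_{A'}$ are run vectors of such sequences, for all neighbours $A,A'$. Now apply Proposition 2.1. □

The dependence on $k$ in Theorem 3.1 also allows the run postulate to be imposed exactly, up to a length proportional to $\log N$.

**Corollary 5.3** *Let $N$ be a power of 2 with $N\ge(k+2)2^{\kappa k}$. There is a balanced sequence of period $N$ with $Z(s)\ge2^{-\kappa k}N$ such that $\mathcal N_s(R^A)=\gamma/2^t$ for all $t\le k$ and all $A\in\mathcal P(t)$.*

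**Proof** Apply Theorem 3.1 with $\varepsilon=1$ and $n=Nu$, and recall that $\gamma=N/2$. □

We do not know whether the constant $c$ in Theorem 3.2 can be made absolute, or whether the factor $\sigma(N)$ can be removed. Our sequences are not cyclic difference sets, and we leave open which run densities those can have.

# References

[1] K. Cai, *Autocorrelation-run formula for binary sequences*, arXiv:0909.4592, 2009.

[2] S. W. Golomb, *Shift Register Sequences*, Holden-Day, San Francisco, 1967.

[3] J. Willms, *Autocorrelations of binary sequences and run structure*, IEEE Trans. Inf. Theory, vol. 59, 2013; arXiv:1206.4572.

[4] R. Orozco López, *Schur ring, run structure and periodic compatible binary sequences*, arXiv:1807.10849, 2018.

[5] J. Wolfmann, *Almost perfect autocorrelation sequences*, IEEE Trans. Inf. Theory, vol. 38, pp. 1412–1418, 1992.

[6] X. Deng and P. Fan, *Spreading sequence sets with zero correlation zone*, Electronics Letters, vol. 36, pp. 993–994, 2000.

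[7] G. Gong, F. Huo and Y. Yang, *Large zero autocorrelation zones of Golay sequences and their applications*, IEEE Trans. Commun., vol. 61, 2013.

[8] R. Craigen, G. Faucher, R. Low and T. Wares, *Circulant partial Hadamard matrices*, Linear Algebra Appl., vol. 439, 2013.

[9] Y.-L. Lin, F. K. H. Phoa and M.-H. Kao, *Circulant partial Hadamard matrices: construction via general difference sets and its application to fMRI experiments*, Statistica Sinica, vol. 27, pp. 1715–1724, 2017.

[10] M. J. E. Golay, *Complementary series*, IRE Trans. Inf. Theory, vol. 7, pp. 82–87, 1961.

[11] J. A. Davis and J. Jedwab, *Peak-to-mean power control in OFDM, Golay complementary sequences, and Reed–Muller codes*, IEEE Trans. Inf. Theory, vol. 45, pp. 2397–2417, 1999.

[12] J. L. Walsh, *A closed set of normal orthogonal functions*, Amer. J. Math., vol. 45, pp. 5–24, 1923.

[13] X. Tang and C. Ding, *New classes of balanced quaternary and almost balanced binary sequences with optimal autocorrelation value*, IEEE Trans. Inf. Theory, vol. 56, 2010.

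[14] OpenAI, *The circulant Hadamard conjecture*, preprint, github.com/openai/math, 2026.
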